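# Asymptotically Optimal Singular Value Ordering for the Iterative Geometric Mean Decomposition of Square Rayleigh Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iterative geometric mean decomposition (IGMD) of Chen and Yang equalizes the subchannels of a multiple-input-multiple-output (MIMO) link by repeatedly applying a two-variable mean to adjacent diagonal entries. They proposed interleaving the singular values to speed it up. This correspondence determines how much any ordering can gain on $K\times K$ i.i.d. Rayleigh channels as $K\to\infty$, when the weakest subchannel must come within a fixed factor $e^{-\varepsilon}$ of the geometric mean. For small $\varepsilon$, each of the four initializations of Chen and Yang needs $\Theta(K^2)$ iterations. Under the best ordering, the count is $O(1)$ for the arithmetic mean, $\log_2K+O(1)$ for the harmonic mean, and $(1+o(1))\ln^2K/(\pi(1+\ln4+2\varepsilon)^2)$ for the geometric mean. All estimates hold in probability. The lower bounds allow the ordering to depend on the channel, and they are matched by explicit interleavers that do not. The three means represent three regimes of the family of power means, separated by two explicit critical exponents.

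**Index Terms:** Geometric mean decomposition, MIMO, interleaving, power means, lower bounds.

## I. Introduction

The geometric mean decomposition (GMD) [1], [2] brings a MIMO channel to a triangular form in which every diagonal entry equals $\bar\sigma$, the geometric mean of the singular values. Combined with decision feedback or Tomlinson–Harashima precoding, it produces subchannels with a common signal-to-noise ratio (SNR), so no bit allocation is needed [3]. After a singular value decomposition (SVD), the direct algorithm [1] takes $K-1$ steps on $2\times2$ blocks. Both its rotations and its permutations are computed from the $K$th root $\bar\sigma$.

Chen and Yang [4] (see also the journal version [5]) removed this root. Their IGMD sweeps repeatedly along the diagonal, using the arithmetic mean (AM), the geometric mean (GM), or the harmonic mean (HM) of adjacent entries. They tested four initializations: the sorted SVD, the QR factorization, QR with V-BLAST ordering, and an interleaved SVD with diagonal $\sigma_1,\sigma_K,\sigma_2,\sigma_{K-1},\ldots$. In their simulations with $K=7$, interleaving reversed the ranking of the three means. They left an analytical comparison open.

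Related results exist for linear averaging. In the logarithmic domain, IGMD-GM is periodic gossip on a path, whose worst-case convergence time is quadratic in the length; see, e.g., [6]. Elboim, Peres, and Peretz [7] showed that disorder helps. For bounded i.i.d. initial values on a cycle of length $K$, random edge averaging reaches a fixed accuracy in time $O(\ln^2K)$, and this is sharp because of random clusters of similar values. These works do not optimize the arrangement or treat nonlinear means. We know of no earlier bound for the IGMD that covers all orderings.

In this correspondence, we solve the ordering problem asymptotically for square i.i.d. Rayleigh channels and a fixed tolerance on the weakest subchannel. We treat every power mean apart from two critical exponents. The obstacle that survives reordering comes from the smallest singular values, which lie below $\bar\sigma$ by a factor of about $K$. When such a value is surrounded by large ones, the AM absorbs it within one iteration, the HM can at most double it in each iteration, and the GM must spread it by diffusion. In particular, a fixed permutation reduces the work of IGMD-AM from $\Theta(K^3)$ to $O(K)$ block steps at any small fixed tolerance. This is the order of the direct algorithm, and no $K$th root is used.

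*Notations:* Inequalities between vectors are entrywise. $\mathbf 1$, $\mathbf 1_I$, and $\mathbf e_j$ are the all-one vector, the indicator of $I$, and the $j$th unit vector. We write $[\nabla\mathbf x]_k=x_{k+1}-x_k$ and $P_k(\mathbf x)=x_1+\cdots+x_k$. Positive constants $c,C$ may change from line to line, and depend only on the mean unless stated otherwise. "W.h.p." means with probability tending to one as $K\to\infty$, and $O_{\rm p}(1)$ means bounded in probability. $\Gamma(k)$ is the gamma law with shape $k$ and scale one.

## II. The IGMD and the Proposed Interleaver

Let $\mathbf H\in\mathbb C^{K\times K}$ have i.i.d. $\mathcal{CN}(0,1)$ entries and singular values $\sigma_1\ge\cdots\ge\sigma_K$. Put
$$\xi_i=\ln(\sigma_{K+1-i}/\bar\sigma),$$
so that $\xi_1\le\cdots\le\xi_K$ and $\sum_i\xi_i=0$.

**Initialization:** The IGMD starts from $\mathbf H=\mathbf Q\mathbf R\mathbf S^{\rm H}$, where $\mathbf Q,\mathbf S$ are unitary and $\mathbf R$ is upper triangular with positive diagonal. We track $x_k=\ln(R_{k,k}/\bar\sigma)$. With an SVD, $\mathbf x$ can be any permutation of $\boldsymbol\xi$.

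**Iteration:** One iteration consists of stages $k=1,\ldots,K-1$. Stage $k$ uses planar rotations to replace $R_{k,k}$ by $\Omega(R_{k,k},R_{k+1,k+1})$, preserving the product of these two entries and the rest of the diagonal [4]. We take the power means
$$\Omega_\alpha(z_1,z_2)=\left(\frac{z_1^\alpha+z_2^\alpha}{2}\right)^{1/\alpha},\qquad \Omega_0(z_1,z_2)=\sqrt{z_1z_2}.$$
The AM, GM, and HM correspond to $\alpha=1,0,-1$. With $d=x_{k+1}-x_k$, stage $k$ is
$$(x_k,x_{k+1})\mapsto\big(x_k+g(d),\;x_{k+1}-g(d)\big),\qquad g(d)=\frac d2+\nu(d),\tag{1}$$
where $\nu(d)=\alpha^{-1}\ln\cosh(\alpha d/2)$, and $\nu=0$ if $\alpha=0$.

The first output of a stage is final for that iteration. The second, which we call the *carry*, enters the next stage. For $\alpha\ne0$, the variables $y_k=e^{-\alpha x_k}$ turn (1) into
$$(y_k,y_{k+1})\mapsto\left(\frac{2y_ky_{k+1}}{y_k+y_{k+1}},\;\frac{y_k+y_{k+1}}2\right).\tag{2}$$

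Let $T:\mathbb R^K\to\mathbb R^K$ denote one iteration. For a fixed $\varepsilon>0$, define
$$N(\mathbf x)=\min\{\ell\ge0:\ T^\ell\mathbf x\ge-\varepsilon\mathbf 1\}.$$
In a zero-forcing transceiver, subchannel $k$ has SNR proportional to $R_{k,k}^2$. Thus $N(\mathbf x)$ is the number of iterations after which every SNR is at least $e^{-2\varepsilon}$ times that of the exact GMD. Let $N^*$ be the minimum of $N$ over all $K!$ permutations of $\boldsymbol\xi$, taken separately for each channel.

**Interleaver:** For small $\delta>0$ and large $K$, set
$$q=\lfloor\delta K\rfloor,\qquad n=\lceil\ln^2(1/\delta)\rceil,\qquad w_i=\big\lceil\sqrt{K/i}\,\big\rceil .$$
The vector $\mathbf x^\delta$ consists of a head of length $J$, followed by a tail.

1. The head contains $q$ consecutive groups. Group $i$ consists of $w_i$ *guards*, the *isolated value* $\xi_i$, and $w_i$ more guards. Fewer than $n$ further guards are appended so that $n$ divides $K-J$. The guard positions are filled with the $J-q$ largest entries of $\boldsymbol\xi$, in decreasing order.
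2. The remaining entries are sorted and cut into $n$ consecutive classes of equal size. The tail takes the next entry from each class in turn, cyclically.

This permutation depends only on $K$ and $\delta$. Since $\sum_{i\le q}w_i\le2\sqrt{Kq}+q$, we have $J\le7\sqrt\delta K+n$.

## III. Main Results

Define
$$b=\frac12+\ln2,\qquad h=\frac{\ln2}{|\alpha|},\qquad \alpha_{\rm c}=\frac{\ln2}{b+\varepsilon},$$
with $h=\infty$ for $\alpha=0$. For $\tau>0$, let
$$D(\tau)=h\operatorname{erf}\!\left(\frac1{4h\sqrt\tau}\right)\quad(\alpha\ne0),\qquad D(\tau)=\frac1{\sqrt{4\pi\tau}}\quad(\alpha=0).$$
The function $D$ decreases strictly and continuously from $h$ to $0$. If $|\alpha|<\alpha_{\rm c}$, then $h>b+\varepsilon$, so there is a unique $\tau^*$ with $D(\tau^*)=b+\varepsilon$.

**Proposition 1.** *Fix $\alpha\in\mathbb R$ and $\varepsilon>0$, and let $K\to\infty$ in the Rayleigh model.*

1. *If $\alpha>\alpha_{\rm c}$, there is a constant $C(\alpha,\varepsilon)$ such that $N^*\le C(\alpha,\varepsilon)$ w.h.p.*
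2. *If $|\alpha|<\alpha_{\rm c}$, then $N^*/\ln^2K\to\tau^*$ in probability.*
3. *If $\alpha<-\alpha_{\rm c}$, then w.h.p.*
$$\frac{|\xi_1|-\varepsilon}{h}\le N^*\le\frac{|\xi_1|+b}{h}+1,$$
*and consequently $N^*=|\alpha|\log_2K+O_{\rm p}(1)$.*

*The same statements hold with $N(\mathbf x^\delta)$ in place of $N^*$. In case 1, $\delta$ is a small constant depending on $\alpha$ and $\varepsilon$. In cases 2 and 3, $\delta=\ln^{-8}K$.*

**Proposition 2.** *There is an absolute constant $\varepsilon_0>0$ with the following property. Fix $\alpha\in\mathbb R$ and $0<\varepsilon\le\varepsilon_0$. In the Rayleigh model, let $\mathbf x$ come from the sorted SVD, the interleaved SVD of [4], or a QR factorization with any column ordering. Then w.h.p. $cK^2\le N(\mathbf x)\le CK^2/\varepsilon^2$.*

Section IV contains the deterministic part of the proofs, and Section V applies it to Rayleigh channels.

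## IV. Analysis of the Iteration

We combine order preservation, whose connection with $\ell^1$ contraction is classical [8], with energy estimates in the spirit of Nash [9].

**Lemma 1.**

(a) *Each stage preserves the sum, commutes with adding a constant, preserves entrywise order, and is nonexpansive in $\|\cdot\|_1$. It neither lowers the minimum nor raises the maximum.*

(b) *A stage lowers $\|\mathbf x\|_2^2$ by at least $c\min(d^2,|d|)$.*

(c) *If $\|\mathbf x\|_2^2\le E$ and $m\ge CE$ is a positive integer, then $\|\nabla T^s\mathbf x\|_2^2\le CE/m$ for some $0\le s<m$.*

*Proof.* We have $g(0)=0$ and $g'(d)=1/(1+e^{-\alpha d})\in(0,1)$. Hence (1) has a doubly stochastic Jacobian and its outputs lie between its inputs. This gives (a).

The decrease in (b) is $2g(d)(d-g(d))$. On each half-line, one of $g'$ and $1-g'$ is at least $1/2$. On $[-1,1]$, both are at least $c$. Integration gives (b).

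For (c), one of the first $m$ iterations lowers the squared norm by at most $E/m$. By (b), the differences $d_k$ seen by its stages satisfy $|d_k|<1$ and $\sum_k d_k^2\le CE/m$. The input $\mathbf z$ of this iteration satisfies $z_{k+1}-z_k=d_k-g(d_{k-1})$, where $d_0=0$. Since $|g(d)|\le|d|$, we get $\|\nabla\mathbf z\|_2^2\le4\sum_k d_k^2$. ∎

The next lemma allows distant parts of a vector to be analyzed separately.

**Lemma 2.** *Let $L\ge1$, and let $\mathbf x,\tilde{\mathbf x}\in[-L,L]^K$ agree at all positions within distance $w$ of $k$. For $\ell\le w$,*
$$\big|[T^\ell\mathbf x-T^\ell\tilde{\mathbf x}]_k\big|\le e^{CL}\,5^\ell\,(3/4)^w .$$

*Proof.* Entry $k$ after $\ell$ iterations depends only on positions up to $k+\ell$. We may therefore assume agreement at all positions $i\ge k-w$.

Use the variables in (2), or $y=x$ if $\alpha=0$. The carry is the average of the two inputs, and the partial derivatives of the first output lie in $[0,2]$. Suppose $|y_i-\tilde y_i|\le A(3/4)^i$ for all $i$. By induction on $i$, the carries at position $i$ differ by at most $\frac32A(3/4)^i$. The outputs at position $i$ thus differ by at most $5A(3/4)^i$.

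Initially we can take $A=e^{CL}(4/3)^{k-w}$. Iterating $\ell$ times proves the claim, since returning to the variables $x$ costs a factor of at most $e^{CL}$. ∎

### A. Periodic inputs

**Lemma 3.** *Let $L\ge1$ and $0<\eta\le1$. Let $(u_k)_{k\in\mathbb Z}$ have period $n$, values in $[-L,L]$, and zero sum over a period. For $1\le J<K$, define $\mathbf v\in\mathbb R^K$ by $v_k=0$ for $k\le J$ and $v_k=u_k$ for $k>J$. If $\min(K,\ell)\ge C(nL/\eta)^7$, then $T^\ell\mathbf v\ge-\eta\mathbf 1$.*

*Proof.* We first define an iteration on periodic sequences. Given a carry $\kappa_1$, apply the stages
$$(\kappa_k,u_{k+1})\mapsto(u_k',\kappa_{k+1}),\qquad k=1,\ldots,n.$$
The map $\kappa_1\mapsto\kappa_{n+1}$ is continuous and sends $[\min u,\max u]$ into itself. Choose a fixed point, and extend $\kappa$ and $u'$ periodically. Repeating this construction gives sequences $u^{(s)}$, with $u^{(0)}=u$, taking values in $[-L,L]$.

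In sums over a period, the carries cancel. Hence each $u^{(s)}$ has mean zero, and the proof of Lemma 1(c) applies to one period with $E=nL^2$. For some $s<m_1:=\lceil C(nL/\eta)^2\rceil$, the squared increments of $u^{(s)}$ over a period sum to at most $\eta^2/(4n)$. By Cauchy–Schwarz and the zero mean, $u^{(s)}\ge-\eta/2$.

Form $\mathbf v^{(i)}$ from $u^{(i)}$ as $\mathbf v$ was formed from $u$. When $T$ acts on $\mathbf v^{(i)}$, the first $J-1$ stages do nothing. Suppose that after stage $J$ we overwrite entry $J$ by $0$ and entry $J+1$ by the periodic carry, and that at the end we overwrite entry $K$ by $u_K^{(i+1)}$. The result is exactly $\mathbf v^{(i+1)}$, and the changes have total size at most $5L$. By nonexpansiveness,
$$\|T^s\mathbf v-\mathbf v^{(s)}\|_1\le M:=5Lm_1 .$$

It remains to smooth out this defect. The vector $\mathbf z=\min(T^s\mathbf v+\frac\eta2\mathbf 1,\mathbf 0)$ has $\|\mathbf z\|_1\le M$ and $\|\mathbf z\|_2^2\le LM$. By Lemma 1(c), some $s'<m_2:=\lceil CLM^2/\eta^3\rceil$ satisfies
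$$\|\nabla T^{s'}\mathbf z\|_2^2\le\frac{\eta^3}{80M}.$$
Every position lies in an interval of $\lceil4M/\eta\rceil\le K$ positions. On this interval, $T^{s'}\mathbf z$ varies by at most $\eta/4$. It also has an entry of at least $-\eta/4$ there, because its $\ell^1$ norm is at most $M$.

Thus $T^{s'}\mathbf z\ge-\frac\eta2\mathbf 1$, and order preservation gives $T^{s+s'}\mathbf v\ge-\eta\mathbf 1$. Finally, $m_1+m_2\le C(nL/\eta)^7$. ∎

### B. A single small entry

The difference between the means appears in the following lemma.

**Lemma 4.** *Let $\mathbf x=-t\mathbf e_j$ with $t>0$.*

(a) *If $\alpha<0$ and $j>\lceil t/h\rceil$, then $T^{\lceil t/h\rceil}\mathbf x\ge-h\mathbf 1$.*

(b) *Fix any $\alpha$. If $t\to\infty$, $\ell/t^2\to\tau\in(0,\infty)$, and $\min(j,K-j)/t^2\to\infty$, then $\min_k[T^\ell\mathbf x]_k\to-D(\tau)$.*

*Proof.* **Step 1: The linear case.** Let $\mathbf W$ be the matrix of $T$ for $\alpha=0$. For $i\ge2$, the vector $\mathbf W\mathbf e_i$ is the law of $\min(i+Y,K)$, where $\Pr(Y=a)=2^{-a-2}$ for integers $a\ge-1$. The variable $Y$ has mean $0$ and variance $2$.

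Let $Y_s$ be a sum of $s$ independent copies of $Y$. A walk started at $i>s$ takes none of its first $s$ steps from position $1$. By Kolmogorov's inequality, it reaches $K$ with probability at most $2s/(K-i)^2$. Hence, under the assumptions of (b),
$$\sum_{k=1}^K\big|[\mathbf W^s\mathbf e_i]_k-\Pr(i+Y_s=k)\big|=o(t^{-2})\tag{3}$$
uniformly for $s=O(t^2)$ and $|i-j|=O(t)$. The local limit theorem gives $\max_k\Pr(Y_\ell=k)\sim(4\pi\ell)^{-1/2}$. This proves (b) for $\alpha=0$. From now on, $\alpha\ne0$.

**Step 2: Comparison of partial sums.** By (1), stage $k$ replaces $P_k$ by $\frac12(P_{k-1}+P_{k+1})+\nu(d)$ and leaves the other partial sums unchanged. For any $\mathbf z$, the differences $\Delta_k^{(s)}=P_k(T^s\mathbf z)-P_k(\mathbf W^s\mathbf z)$ therefore satisfy
$$\Delta_k^{(s+1)}=\tfrac12\big(\Delta_{k-1}^{(s+1)}+\Delta_{k+1}^{(s)}\big)+\nu\big(d_k^{(s)}\big),\qquad \Delta_0^{(s)}=\Delta_K^{(s)}=0.\tag{4}$$
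Here $d_k^{(s)}$ is the difference seen by stage $k$ when $T$ acts on $T^s\mathbf z$. If $\alpha<0$, then $\nu\le0$, and so every $\Delta_k^{(s)}\le0$.

For either sign of $\alpha$, taking absolute values in (4) and summing gives
$$\|\Delta^{(s+1)}\|_1\le\|\Delta^{(s)}\|_1+2\sum_k\big|\nu\big(d_k^{(s)}\big)\big|.$$
Suppose $\mathbf z\in[-h,0]^K$. Then all $|d_k^{(s)}|\le h$. Since $|\nu(d)|\le|\alpha|d^2/8$, Lemma 1(b) yields $\|\Delta^{(s)}\|_1\le C\|\mathbf z\|_2^2$ for every $s$. Adjacent entries of $\Delta^{(s)}$ differ by at most $h$, so
$$\|\Delta^{(s)}\|_\infty^2\le2h\|\Delta^{(s)}\|_1\le C\|\mathbf z\|_2^2.\tag{5}$$

**Step 3: The small entry becomes a plateau of depth $h$.** Apply a stage to $0$ and $-a\le0$, in either order. By (2), one output lies in $[-h,0]$, and the other equals $-a'$, where
$$e^{|\alpha|a'}-1=\tfrac12\big(e^{|\alpha|a}-1\big).$$
The output $-a'$ is the carry if $\alpha>0$, and the first output if $\alpha<0$. Starting from $a=t$, after $m=\lceil t/h\rceil$ such encounters we have $e^{|\alpha|a}\le2$, that is, $a\le h$.

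If $\alpha<0$, the small entry moves one position to the left in each iteration, where it meets a fresh zero. All entries to its right stay in $[-h,0]$. This proves (a).

Now assume the hypotheses of (b). We claim that some iterate $\mathbf z=T^{m_0}\mathbf x$ with $m_0=O(t)$ satisfies
$$\mathbf z\in[-h,0]^K,\qquad\|\mathbf z+h\mathbf 1_I\|_1=O(t^{2/3}),\tag{6}$$
where $I$ is an interval of $m+1$ positions containing $j$. Every iterate is nonpositive with sum $-t$, and $h|I|=t+O(1)$. Given the first part of (6), it therefore suffices to show that $\sum_{k\notin I}|z_k|=O(t^{2/3})$.

If $\alpha>0$, the $m$ encounters are stages $j-1,\ldots,j+m-2$ of the first iteration. Take $m_0=1$ and $I=[j-1,j+m-1]$. All entries are then in $[-h,0]$, and the remaining stages move mass at most $h$ out of $I$.

If $\alpha<0$, take $m_0=m$ and $I=[j-m,j]$. There is no mass to the left of $I$. By $\Delta^{(m)}\le0$ for the input $\mathbf x$, together with (3) and Chebyshev's inequality,
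$$\sum_{k>j+t^{2/3}}|z_k|\le t\Pr(Y_m>t^{2/3})+o(1)=O(t^{2/3}).$$
The positions in $(j,j+t^{2/3}]$ hold mass at most $ht^{2/3}$. This proves (6).

**Step 4: The plateau diffuses.** Since $\|\mathbf z\|_2^2\le ht$, (5) and (6) give
$$P_k(T^s\mathbf z)=-hP_k(\mathbf W^s\mathbf 1_I)+O(t^{2/3})$$
uniformly in $k$ and $s$. So the averages of $T^s\mathbf z$ and $-h\mathbf W^s\mathbf 1_I$ over any window of $p=\lceil t^{3/4}\rceil$ consecutive positions differ by $o(1)$.

Let $k_0$ be the center of $I$, and suppose $s/t^2\to\tau'>0$. By (3) and the central limit theorem, uniformly in $k$,
$$[\mathbf W^s\mathbf 1_I]_k=f\!\left(\frac{k-k_0}{t}\right)+o(1),\qquad f(u)=\Pr\!\left(|u-\sqrt{2\tau'}Z|\le\frac1{2h}\right),$$
where $Z$ is standard normal. The function $f$ is uniformly continuous and largest at $0$, where $hf(0)=D(\tau')$. Hence the smallest window average of $T^s\mathbf z$ tends to $-D(\tau')$. Taking $s=\ell-m_0$ gives
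$$\limsup\min_k[T^\ell\mathbf x]_k\le-D(\tau).$$

For the reverse inequality, fix $0<\tau_1<\tau$. By Lemma 1(c), some $s\in[\tau_1t^2,\ell-m_0]$ has $\|\nabla T^s\mathbf z\|_2^2=O(1/t)$. Then $T^s\mathbf z$ varies by $O(\sqrt{p/t})=o(1)$ on each window. Every limit point of $s/t^2$ lies in $[\tau_1,\tau]$, so $\min_k[T^s\mathbf z]_k\ge-D(\tau_1)-o(1)$. Later iterations do not lower the minimum. Letting $\tau_1\uparrow\tau$ completes the proof. ∎

Since (b) holds along every admissible sequence, it holds uniformly over all $j$ with $\min(j,K-j)\ge\ln^3K$ when $t$ is a constant multiple of $\ln K$.

## V. Iteration Counts over Rayleigh Channels

### A. The singular values

Write $\rho_i=\sigma_{K+1-i}/\sqrt K$. We use the following standard facts.

- The empirical law of the $\rho_i$ converges in probability to the density $\pi^{-1}\sqrt{4-\rho^2}$ on $[0,2]$, and $\rho_K\to2$ in probability [10].
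- $|\det\mathbf H|^2$ is distributed as a product of independent $\Gamma(1),\ldots,\Gamma(K)$ variables. If $\mathbf G$ consists of $K-j$ fixed columns of $\mathbf H$, $1\le j<K$, then $\mathbb E\operatorname{tr}(\mathbf G^{\rm H}\mathbf G)^{-1}=(K-j)/j$ [10].
- $K^2\rho_1^2$ is exponentially distributed with mean one [11].
- $\mathbf H$ is unitarily equivalent to an upper bidiagonal matrix $\mathbf B$ with independent positive entries $B_{k,k}=a_k$ and $B_{k,k+1}=\beta_k$, where $a_k^2\sim\Gamma(K-k+1)$ and $\beta_k^2\sim\Gamma(K-k)$ [12].

Parts (c) and (d) below are weak forms of estimates of the type proved by Szarek [13]. We include short proofs for the complex case.

**Lemma 5.**

(a) *In probability, $\bar\sigma/\sqrt K\to e^{-1/2}$ and $\xi_K\to b$. For fixed $\theta\in(0,1)$, $\xi_{\lceil\theta K\rceil}$ converges in probability to a constant, which tends to $-\infty$ as $\theta\to0$ and to $b$ as $\theta\to1$.*

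(b) *$\xi_1=-\ln K+O_{\rm p}(1)$.*

(c) *W.h.p., $-2\ln(4K/i)\le\xi_i\le2$ for all $i$.*

(d) *For any deterministic $i=i(K)\le K/2$, we have $\xi_i\le-\ln(K/i)+O_{\rm p}(1)$.*

*Proof.* The variable $\ln|\det\mathbf H|^2$ has mean $K\ln K-K+O(\ln K)$ and variance $O(\ln K)$. This gives the limit of $\bar\sigma/\sqrt K$. The rest of (a), part (b), and the upper bound in (c) follow from the facts above.

For the lower bound in (c), let $j\le K/2$. By interlacing, the $j$ smallest singular values of $\mathbf G$ are at most $\sqrt K\rho_{2j}$. Thus $\mathbb E\rho_{2j}^{-2}\le(K/j)^2$, and Markov's inequality gives
$$\Pr\big(\rho_{2j}<(j/K)^2\big)\le(j/K)^2 .$$
Fix $\theta>0$. Over powers of two $j\le\theta K$, these probabilities sum to at most $2\theta^2$. For the boundedly many powers of two in $(\theta K,K/2]$, they tend to zero, because the limiting density is at most $2/\pi$. As $\theta$ is arbitrary, w.h.p. $\rho_{2j}\ge(j/K)^2$ for all powers of two $j\le K/2$.

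For $i\ge2$, choosing such a $j$ with $2j\le i<4j$ gives $\rho_i\ge(i/(4K))^2$. Since $\bar\sigma\le\sqrt K$ w.h.p., the bound follows. The case $i=1$ follows from (b).

For (d), put $m=\lfloor K/2\rfloor$, $\psi_1=1$, and $\psi_{k+1}=-\psi_ka_k/\beta_k$. For $k\le m$, the increments of $\ln|\psi_k|$ are independent, with mean and variance $O(1/K)$. Kolmogorov's inequality gives $\max_{k\le m}\big|\ln|\psi_k|\big|=O_{\rm p}(1)$.

Let $\boldsymbol\phi$ lie in the span of the $i$ vectors $\big(\sin\frac{\pi rk}{m+1}\big)_{k=1}^{m+1}$, $1\le r\le i$. Then $\|\nabla\boldsymbol\phi\|_2\le\frac{\pi i}{m+1}\|\boldsymbol\phi\|_2$. Set $v_k=\psi_k\phi_k$ for $k\le m$, and $v_k=0$ otherwise. We have
$$[\mathbf B\mathbf v]_k=a_k\psi_k(\phi_k-\phi_{k+1})\quad(k\le m),$$
and the other entries of $\mathbf B\mathbf v$ vanish. Since $a_k\le\sigma_1$, this gives $\|\mathbf B\mathbf v\|_2\le O_{\rm p}(1)\,iK^{-1/2}\|\mathbf v\|_2$ on a subspace of dimension $i$. The minimax principle proves (d). ∎

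### B. Lower bounds in Proposition 1

*Case 2.* Fix $0<\tau<\tau^*$, and choose $\eta\in(0,1)$ so small that
$$D\big(\tau/(1-\eta)^2\big)>b+\varepsilon+\eta .$$
Let $t=(1-\eta)\ln K$. By Lemma 5(a) and (d), w.h.p. all entries of $\boldsymbol\xi$ are at most $b+\eta$, and at least $3\lceil\ln^3K\rceil$ of them are at most $-t$.

On this event, every permutation $\mathbf x$ of $\boldsymbol\xi$ puts one of these small entries at a position $j$ with $\min(j,K-j)\ge\ln^3K$. Then $\mathbf x\le(b+\eta)\mathbf 1-t\mathbf e_j$. For $\ell=\lfloor\tau\ln^2K\rfloor$, Lemmas 1(a) and 4(b) give
$$\min_k[T^\ell\mathbf x]_k\le b+\eta-D\big(\tau/(1-\eta)^2\big)+o(1)<-\varepsilon,$$
uniformly over the permutations. Hence $N^*>\tau\ln^2K$ w.h.p.

*Case 3.* For $\alpha<0$, we have $\Omega_\alpha(z_1,z_2)\le e^h\min(z_1,z_2)$. If the smallest entry is at position $j$, the first stage to touch it is stage $\max(j-1,1)$. The first output of that stage exceeds the old minimum by at most $h$, and it is final for the iteration. So the minimum rises by at most $h$ per iteration, and $N^*\ge(|\xi_1|-\varepsilon)/h$. ∎

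### C. Upper bounds in Proposition 1

We first treat the tail of the interleaver.

**Lemma 6.** *Fix $0<\eta\le1/2$. There is $\delta_0>0$ such that the following holds w.h.p. for any deterministic $\delta=\delta(K)\in[\ln^{-8}K,\delta_0]$. We have $J\le K/2$, and every guard is at least $b-\eta$. Moreover, the vector $\tilde{\mathbf x}$ obtained from $\mathbf x^\delta$ by setting all head entries to $-\eta$ satisfies*
$$T^\ell\tilde{\mathbf x}\ge-2\eta\mathbf 1\quad\text{for all }\ell\ge\ell_0:=\lceil C\eta^{-7}\ln^{21}(1/\delta)\rceil .$$

*Proof.* For small $\delta_0$ and large $K$, we have $J\le8\sqrt{\delta_0}K\le K/2$. The claim about the guards follows from Lemma 5(a).

By Lemma 5(c), the tail lies in $[-L,L]$ with $L=2\ln(4/\delta)$. Its sum is at least $-2J$, so its mean is at least $-32\sqrt{\delta_0}$. Replace each tail entry by the minimum of its class. This gives an $n$-periodic sequence $u$.

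The minimum of each class is at least the mean of the preceding class. Hence the mean $\bar u$ of $u$ satisfies
$$\bar u\ge-32\sqrt{\delta_0}-2L/n\ge-\eta$$
when $\delta_0$ is small. Therefore $\tilde{\mathbf x}+\eta\mathbf 1$ dominates the vector that equals $0$ on the head and $u-\bar u$ on the tail. Lemma 3 applies to this vector with $2L$ in place of $L$, because $nL\le C\ln^3(1/\delta)$ and $\ell_0=O((\ln\ln K)^{21})\le K$. ∎

In the rest of this subsection we work on the events of Lemmas 5(c) and 6.

*Case 1.* Here $\alpha>0$ and $h<b+\varepsilon$. Choose $0<\eta\le\min(1/2,\varepsilon/2)$ with $b-h-3\eta\ge-\varepsilon$. Put
$$y_-=e^{-\alpha(b-\eta)},\qquad y_+=e^{-\alpha(b-2\eta)},$$
so that $y_-<y_+<1$. Fix $\delta\le\delta_0$ so small that
$$2^{-\sqrt u}(4u)^{2\alpha}\le y_+-y_-\quad\text{for all }u\ge1/\delta.\tag{7}$$

We follow the carry through the head in the first iteration, using the variables in (2). Guards have $y\le y_-$. The carry starts at a guard, and averaging with a guard preserves the bound $y\le y_+$. Just after the $i$th isolated value, the carry has $y\le(4K/i)^{2\alpha}$. After the next $w_i$ guards, (7) gives
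$$y\le y_-+2^{-w_i}(4K/i)^{2\alpha}\le y_+ .$$
Thus, in the variables $x$, the carry is at least $b-2\eta$ whenever it meets an isolated value, and also at position $J$.

Each of the first $J-1$ stages therefore has an input of at least $b-2\eta$. Since $\Omega_\alpha(z_1,z_2)\ge e^{-h}\max(z_1,z_2)$, after these stages all head entries are at least $b-2\eta-h\ge\eta-\varepsilon$.

The current vector now dominates $\tilde{\mathbf x}-(\varepsilon-2\eta)\mathbf 1$, which these $J-1$ stages leave unchanged. By Lemmas 1(a) and 6,
$$T^{\ell_0}\mathbf x^\delta\ge T^{\ell_0}\tilde{\mathbf x}-(\varepsilon-2\eta)\mathbf 1\ge-\varepsilon\mathbf 1 .$$
The number $\ell_0$ depends only on $\alpha$ and $\varepsilon$.

*Cases 2 and 3.* Take $\delta=\ln^{-8}K$ and $0<\eta<\min(1/2,\varepsilon/2)$.

- In case 2, fix $\tau>\tau^*$ and set $t=(1+\eta)\ln K$ and $\ell=\lceil\tau\ln^2K\rceil$. Take $\eta$ small enough that $b-\eta-D(\tau/(1+\eta)^2)>-\varepsilon$.
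- In case 3, set $t=|\xi_1|+b$ and $\ell=\lceil t/h\rceil$. Take $\eta$ small enough that $b-\eta-h>-\varepsilon$.

In both cases, w.h.p. $t\ge|\xi_1|+b$ and $\ell_0\le\ell=O(\ln^2K)$. Put $w=\lceil\ln^3K\rceil$ and $L=2\ln(4K)$. The error bound in Lemma 2 is then $o(1)$. To estimate $[T^\ell\mathbf x^\delta]_k$, we may therefore change the entries outside $[k-w,k+w]$ to any values in $[-L,L]$.

Suppose this window contains no isolated value. Replacing all isolated values by $0$ gives a vector that dominates $\tilde{\mathbf x}$. By Lemma 6,
$$[T^\ell\mathbf x^\delta]_k\ge-2\eta-o(1)>-\varepsilon .$$

Suppose instead that the window contains an isolated value, at position $j$. Since every $w_i\ge\ln^4K\ge2w$, all its other entries are guards. Replacing the entries outside the window by $b-\eta$ gives a vector that dominates $(b-\eta)\mathbf 1-t\mathbf e_j$. Also, $\sqrt K<j\le K/2$. Lemma 4 yields
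$$[T^\ell\mathbf x^\delta]_k\ge\begin{cases}b-\eta-D\big(\tau/(1+\eta)^2\big)-o(1)&\text{in case 2},\\ b-\eta-h-o(1)&\text{in case 3}.\end{cases}$$
Both bounds exceed $-\varepsilon$ for large $K$, uniformly in $k$.

Hence $N^*\le N(\mathbf x^\delta)\le\ell$ w.h.p. Together with the lower bounds and Lemma 5(b), this proves Proposition 1. ∎

### D. Proof of Proposition 2

By Weyl's inequalities [14], $\boldsymbol\xi$ majorizes the vector $\mathbf x$ of any initialization. Lemma 5(c) then gives, w.h.p.,
$$\|\mathbf x\|_2^2\le\|\boldsymbol\xi\|_2^2\le C_0K$$
with an absolute constant $C_0$. By Lemma 1(c), within $CK^2/\varepsilon^2$ iterations some iterate satisfies $\|\nabla T^s\mathbf x\|_2^2\le\varepsilon^2/K$. Its entries vary by at most $\varepsilon$ and sum to zero. This proves the upper bound.

For the lower bound, we show that w.h.p. $|P_{k_0}(\mathbf x)|\ge\gamma K$ for some $k_0$ and an absolute $\gamma>0$. Let $\theta>0$ be a small absolute constant.

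- For the sorted SVD, Lemma 5(a) shows that the first $\lfloor\theta K\rfloor$ entries exceed $1$, since $b>1$.
- For the interleaved SVD, each of the first $\lfloor\theta K\rfloor$ pairs consists of an entry at most $2$ and an entry at most $-3$.
- For QR, $R_{k,k}$ is the distance from one column to the span of $k-1$ others. For a fixed choice of these columns, its square has law $\Gamma(K-k+1)$. When $k\le K/10$, it is below $K/2$ with probability at most $e^{-c_0K}$, where $c_0>0$ is absolute. For small $\theta$, there are at most $Ke^{c_0K/2}$ choices with $k\le\theta K$. Hence w.h.p., for all column orderings and all $k\le\theta K$, we have $x_k\ge\frac12(1-\ln2)-o(1)>0.1$.

So $\gamma=\theta/20$ works in every case. By Cauchy–Schwarz, $|P_k(\mathbf x)|\ge\gamma K/2$ whenever $|k-k_0|\le\gamma^2K/(4C_0)$.

A zero-sum vector with all entries at least $-\varepsilon$ has $|P_k|\le\varepsilon K$ for every $k$. If $\varepsilon\le\varepsilon_0:=\gamma/4$, the partial sums must therefore move by a total of at least $cK^2$ during the first $N=N(\mathbf x)$ iterations.

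A stage moves one partial sum, by at most $|d|$. By Lemma 1(b), the stages with $|d|>1$ contribute at most $CK$ in total. The others have $\sum d^2\le CK$, so they contribute at most $\sqrt{NK\cdot CK}$. Thus $cK^2\le CK(1+\sqrt N)$, and $N\ge cK^2$ for large $K$. ∎

## VI. Comparison of the Three Constructions

Since $\alpha_{\rm c}<\ln4/(1+\ln4)\approx0.581$, the AM, GM, and HM fall in three different regimes for every $\varepsilon>0$. The table lists their iteration counts, in probability, as $K\to\infty$.

| Construction | Initializations of [4], $\varepsilon\le\varepsilon_0$ | Best ordering and proposed interleaver |
|---|---|---|
| IGMD-AM | $\Theta(K^2)$ | $O(1)$ |
| IGMD-HM | $\Theta(K^2)$ | $\log_2K+O_{\rm p}(1)$ |
| IGMD-GM | $\Theta(K^2)$ | $\dfrac{(1+o(1))\ln^2K}{\pi(1+\ln4+2\varepsilon)^2}$ |

The GM is the only one of the three that equalizes each pair exactly, yet it is asymptotically the slowest under optimal ordering. Its coefficient is below $0.056$, however, so its leading term stays below that of the HM until $K$ exceeds about $10^{11}$. This is consistent with the HM being the slowest under interleaving in [4]. The agreement is only suggestive, because our results are asymptotic and give no prediction for $K=7$. In particular, the constant that our proof gives for the AM is large.

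## VII. Conclusion

For large square i.i.d. Rayleigh channels and a fixed tolerance on the weakest subchannel, we have determined how far the ordering of the singular values can accelerate the IGMD with a noncritical power mean. Depending on the exponent, the optimal number of iterations is bounded, logarithmic, or of order $\ln^2K$, with exact leading constants in the last two regimes. Interleavers that do not depend on the channel attain these counts. The critical exponents $\alpha=\pm\alpha_{\rm c}$ and the best dependence on $\varepsilon$ in the bounded regime remain open.
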